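# Binary Instrumental Variable Regression without a First Stage: Algebraic Links and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

With additive noise, instrumental variable (IV) regression can be carried out without learning the first stage. We determine when the same is true for binary outcomes, for a nonparametric structural function, a known analytic link and an instrument with $K$ levels. We first compute the exact limit of the minimax projected error from $K^\gamma$ observations. It is a step function of $\gamma\in(0,1)$ that can jump only at $1/2,2/3,3/4,\dots$ We then prove that it reaches zero at some $\gamma<1$ if and only if the link is an algebraic function. The threshold for consistency is $\sqrt K$ exactly for affine links, and $K^{d/(d+1)}$ for polynomial links of degree $d$. For logit and probit, the $m$-th step has height $\exp(-\Theta(m^2\log m))$, and the sample complexity of error $\epsilon$ is
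$$K^{\,1-\Theta\left(\sqrt{\log\log(1/\epsilon)/\log(1/\epsilon)}\right)},$$
uniformly down to polynomially small $\epsilon$. The upper bound is attained by a stochastic gradient method that uses a convex polynomial loss and no preliminary estimators.

## 1 Introduction

Nonparametric IV (NPIV) regression recovers a structural function $h^\star$ from the way an instrument $Z$ shifts a treatment $X$ and an outcome $Y$. The conditional law of $X$ given $Z$, called the first stage, is often much more complicated than $h^\star$. For example, $Z$ may record which of very many judges, physicians or experiments a unit was assigned to, while $h^\star$ describes a single treatment effect.

With additive noise, moment and jackknife methods avoid learning the first stage. Fonseca, Peixoto and Saporito [1] observed that this advantage seems to be lost for binary outcomes, because the conditional expectation then sits inside a nonlinear link (see their Appendix B.3). Their algorithm, SAGD-IV, treats both kinds of outcome by estimating the first stage, the outcome regression and a density ratio. Its risk bound contains the errors of all three estimates.

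This leaves open whether the first stage is an obstacle for particular algorithms or for the binary problem itself. We answer this for instruments with many levels. The answer depends on whether the link satisfies a polynomial equation.

The rest of this section reviews earlier work and summarizes the results. Section 2 gives the model. Section 3 defines the risk and constructs unbiased gradients, and Section 4 presents the algorithm and the limiting minimax risk. Section 5 contains the main theorems. All proofs are in Appendix A, and Appendix B compares the results with existing methods.

### 1.1 Previous work

The additive NPIV model [2] has an extensive theory, including moment methods [3] and minimax rates for two-stage kernel methods [4]. For many instruments, jackknife IV [5] removes first-stage bias by multiplying distinct observations that share an instrument value. Its nonparametric version [6] is the statistical work closest to this paper, and it concerns linear moment restrictions. The binary model is due to Centorrino and Florens [7]. The estimators of [7] and [1] both rely on preliminary nonparametric estimates. We know of no earlier sample complexity lower bound for this model.

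Replicates have long been used to correct polynomial errors-in-variables models [8]. In conditional stochastic optimization, plugging in $m$ replicates leaves a bias polynomial in $1/m$ [9]. Panel data econometrics studies exact and approximate moment conditions that are free of incidental parameters [10, 11], with exponentially small bias for analytic average effects [12]. In binary panels the logit link is the favorable exception [13], whereas here it is not.

Our collision argument follows the moment-matching lower bound for support size in [14]. That some targets can be estimated before any good predictor can be learned is the theme of [15]. On the analytic side, Lemma A.3 is an inequality of the type proved by Coman and Poletsky [16, 17], and its proof uses their method. Counting dimensions gives algebraic curves of degree $m$ with contact of order $m^2$ with a given curve, as in approximate implicitization [18]. Such curves may have extra branches, which would create spurious solutions. The construction in Appendix A.5 rules these out.

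### 1.2 Contribution

We obtain the exact limiting minimax risk for every analytic link (Theorem 4.2) and a necessary and sufficient condition for consistency (Theorem 5.1):

| Link | Uniform consistency is possible if and only if |
|---|---|
| affine | $n/\sqrt K\to\infty$ |
| polynomial of degree $d$ | $n/K^{d/(d+1)}\to\infty$ |
| algebraic of degree $d$ | $n/K^{1-1/m^\star}\to\infty$, for an integer $m^\star\ge d+1$ |
| transcendental, such as logit or probit | $n\ge K^{1-o(1)}$ |

For logit and probit we determine the order of the $o(1)$ term at each accuracy (Theorem 5.2). The obstruction persists for a binary treatment with a known strong instrument (Proposition 5.3).

## 2 Problem setup and notation

Let $X$ take values in a compact metric space $\mathcal X$, let $Y\in\{0,1\}$, and let $Z$ be uniform on $\{1,\dots,K\}$. Other laws for $Z$ are covered in Remark 4.3. We observe $n$ independent copies of $(X,Z,Y)$. Write
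$$\mathcal P[h](z)=\mathbb E[h(X)\mid Z=z],\qquad r(z)=\mathbb E[Y\mid Z=z].$$
For a known link $F$, the model consists of all distributions satisfying
$$r=F(\mathcal P[h^\star])\quad\text{for some }h^\star\in\mathcal H. \tag{1}$$

This is the model of [1, 7]. There $Y=\mathbf 1\{Y^\star>0\}$ and $\mathbb E[Y^\star-h^\star(X)\mid Z]=0$, and $\eta=Y^\star-\mathbb E[Y^\star\mid Z]$ is independent of $Z$ with symmetric distribution function $F$. Conversely, any distribution satisfying (1) with such an $F$ has this representation: draw $\eta$ from $F$ conditioned on $\mathbf 1\{\mathcal P[h^\star](Z)+\eta>0\}=Y$. An affine $F$ gives the usual additive moment restriction.

**Assumption 2.1 (Structural class).** The set $\mathcal H\subset C(\mathcal X)$ is convex and compact, and its members are bounded by $A$. For some $x_0,x_1$, the set $\{(h(x_0),h(x_1)):h\in\mathcal H\}$ has nonempty interior in $\mathbb R^2$.

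Examples are Hölder balls on a cube and the $L^\infty$ ball on a finite set with at least two points.

**Assumption 2.2 (Link).** The function $F$ is real analytic near $[-A,A]$, with $F'>0$ and $0<F<1$ there.

Both assumptions hold throughout. Let
$$\Omega=F([-A,A])\times[-A,A],\qquad \Gamma=\{(F(u),u):|u|\le A\}.$$
The *degree* $d$ of $F$ is the least total degree of a nonzero real polynomial $Q_\star$ vanishing on $\Gamma$. We call $F$ *algebraic* if such a polynomial exists. Otherwise $F$ is *transcendental* and $d=\infty$. Positive constants $c,C$ may depend on $F$ and $\mathcal H$, and may change between occurrences.

## 3 The risk and its gradient

We measure error by
$$L(g)=\|\mathcal P[g-h^\star]\|_{L^2(Z)}^2,\qquad \mathcal E(n,K)=\inf_{\hat h}\sup\mathbb E\,L(\hat h).$$
The infimum is over possibly randomized $\mathcal H$-valued estimators, and the supremum is over model (1). By Assumption 2.2, $L$ is within constant factors of the excess cross-entropy risk of [1]. Since the law of $Z$ is known, our lower bounds allow unlimited additional samples of $Z$.

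For a law $q$ on $\mathcal X\times\{0,1\}$, write $r_q=q(Y=1)$ and $q[g]=\int g(x)\,dq$. A *population* is a pair $\theta=(\pi,h)$, where $h\in\mathcal H$ and $\pi$ is a distribution over laws $q$ with $r_q=F(q[h])$ almost surely. With the weak topologies, the set $\Theta$ of populations is compact. A $K$-level model is the case $\pi=K^{-1}\sum_z\delta_{q_z}$, where $q_z$ is the law of $(X,Y)$ given $Z=z$. Define
$$L_\theta(g)=\int q[g-h]^2\,d\pi(q),\qquad \Lambda_m(\theta)=\int q^{\otimes m}\,d\pi(q).$$
Both are continuous in $\theta$.

Thus $\Lambda_m$ is the law of a *group* of $m$ observations that share an instrument value. It determines the $\pi$-integral of every polynomial of degree at most $m$ in $r_q,q[g_1],q[g_2],\dots$ The worst-case squared radius of the set it identifies is
$$\rho_m=\sup_{\Lambda\in\Lambda_m(\Theta)}\ \min_{g\in\mathcal H}\ \max_{\theta:\,\Lambda_m(\theta)=\Lambda}L_\theta(g).$$
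The sequence $\rho_m$ is nonincreasing.

### 3.1 Gradient computation

As in [1], consider a risk $\mathcal R(g)=\mathbb E\,\ell(r(Z),\mathcal P[g](Z))$. We take $\ell$ to be a polynomial.

**Definition 3.1.** A polynomial loss $\ell$ is *$\delta$-calibrated* if $\partial_2^2\ell\ge1$ on $\Omega$ and $|\partial_2\ell|\le\delta$ on $\Gamma$.

Suppose $\ell$ has degree at most $m$, and write $\partial_2\ell(r,u)=\sum_{a+b<m}c_{ab}r^au^b$. Given a group $(X_i,Y_i)_{i\le m}$, set
$$s(g)=\sum_{a+b<m}c_{ab}\prod_{i=1}^aY_i\prod_{i=a+1}^{a+b}g(X_i). \tag{2}$$
For $g\in\mathcal H$ we have $|s(g)|\le B_\ell:=\sum|c_{ab}|A^b$.

**Proposition 3.2.** For a group with law $\Lambda_m$ and any $g,v\in C(\mathcal X)$,
$$\mathbb E[s(g)v(X_m)]=\int\partial_2\ell(r_q,q[g])\,q[v]\,d\pi(q).$$

The right side is the derivative of $\mathcal R$ at $g$ in the direction $v$. One group therefore gives an exactly unbiased gradient.

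## 4 Algorithm: implementation and theory

Let $\mathcal N\subset\mathcal H$ be a finite $\omega$-net in the supremum norm.

**Algorithm 1.** *Input:* the sample, a loss $\ell$ of degree at most $m$, a number of steps $M$ and a step size $\alpha$.

1. Among the levels observed at least $m$ times, choose $M$ uniformly at random, in random order. The first $m$ observations at each chosen level form a group. If there are fewer than $M$ such levels, use arbitrary groups.
2. Start with uniform weights $w_1$ on $\mathcal N$. For $t=1,\dots,M$, set $\hat h_t=\sum_gw_t(g)g$, compute $s_t=s(\hat h_t)$ from group $t$, and update
$$w_{t+1}(g)\propto w_t(g)\exp\{-\alpha s_tg(X_{t,m})\}.$$
3. Return $\hat h=M^{-1}\sum_t\hat h_t$.

### 4.1 Risk bounds

**Theorem 4.1.** Let $\ell$ be $\delta$-calibrated of degree at most $m$, with $m\le n\le K$. Put $\mu=\frac K4\left(\frac n{mK}\right)^m$ and suppose $1\le M\le\mu/2$. With $\alpha=\sqrt{2\log|\mathcal N|/M}/(AB_\ell)$,
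$$\mathbb E\,L(\hat h)\le\delta^2+2B_\ell\left(\omega+A\sqrt{\frac{2\log|\mathcal N|}M}\right)+4A^2\left(\frac4\mu+\frac{M^2}K\right).$$

Groups of size $m$ become plentiful once $n\gg K^{1-1/m}$. They determine the minimax risk until groups of size $m+1$ appear.

**Theorem 4.2.** Let $m\ge1$.

1. If $n\le\frac12K^{1-1/(m+1)}$, then $\mathcal E(n,K)\ge\rho_m/4$.
2. If $K\to\infty$ and $n/K^{1-1/m}\to\infty$, then $\limsup\mathcal E(n,K)\le\rho_m$.
3. If, in addition to the conditions of part 2, $n/K^{1-1/(m+1)}\to0$, then $\mathcal E(n,K)\to\rho_m$.

Apply Theorem 4.1 in the regime of part 3, letting $M\to\infty$ slowly and then $\omega\to0$. This gives
$$\rho_m\le\delta^2\quad\text{whenever a $\delta$-calibrated loss of degree at most $m$ exists.} \tag{3}$$
In particular $\rho_m\to0$, as we may take $\ell=\frac12(u-\gamma(r))^2$ with $\gamma$ a polynomial approximation of $F^{-1}$.

**Remark 4.3 (Unequal instrument probabilities).** Parts 2 and 3 also hold for the worst case over known laws of $Z$ on $K$ points. Fix $\tau>0$. Split each level at random into sublevels of mass $1/\lceil K/\tau\rceil$ and discard the remainders, whose total mass is at most $\tau$. This gives a uniform instrument with $O(K/\tau)$ levels, at a cost of at most $4A^2\tau$ in error. Then let $\tau\to0$.

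## 5 Binary response: the role of the link

Let $m^\star=\inf\{m\ge1:\rho_m=0\}$.

**Theorem 5.1.** We have $m^\star<\infty$ if and only if $F$ is algebraic. More precisely, for any sequence $n_K$:

1. If $F$ is transcendental, then $\mathcal E(n_K,K)\to0$ if and only if $\liminf\log n_K/\log K\ge1$.
2. If $F$ is algebraic of degree $d$, then $m^\star\ge d+1$, and $\mathcal E(n_K,K)\to0$ if and only if $n_K/K^{1-1/m^\star}\to\infty$.
3. If also $Q_\star$ has no zeros in $\Omega\setminus\Gamma$, then $m^\star=d+1$. This covers every polynomial link.

So the $\sqrt K$ threshold characterizes affine links. For the two standard links we have a quantitative result. Let $n^\star(K,\epsilon)$ be the least $n$ with $\mathcal E(n,K)\le\epsilon$, and put
$$\sigma(\epsilon)=\sqrt{\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}}.$$

**Theorem 5.2.** Let $F$ be the logistic or the standard normal distribution function.

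1. For all large $m$, there is an $e^{-cm^2\log m}$-calibrated loss of degree at most $m$ with $B_\ell\le e^{Cm}$. Moreover,
$$e^{-Cm^2\log m}\le\rho_m\le e^{-cm^2\log m}.$$
2. Suppose that, for some $p>0$, the class $\mathcal H$ has $\omega$-nets with $\log|\mathcal N|\le C\omega^{-p}$. Then there is $\epsilon_0>0$ such that, whenever $K^{-1/(5p+10)}\le\epsilon\le\epsilon_0$,
$$K^{1-C\sigma(\epsilon)}\le n^\star(K,\epsilon)\le K^{1-c\sigma(\epsilon)}.$$

In particular, the number of observations needed for error $K^{-1/(5p+10)}$ is
$$K\exp\left(-\Theta\big(\sqrt{\log K\,\log\log K}\big)\right).$$
At this sample size almost all instrument levels are never observed.

The difficulty is not caused by weak instruments or by ill-posedness.

**Proposition 5.3.** Let $F$ be transcendental and $K$ even. Restrict (1) to models with $X\in\{x_0,x_1\}$ in which $\mathbb P(X=x_1\mid Z)$ lies in $[\frac15,\frac25]$ for $Z\le K/2$ and in $[\frac35,\frac45]$ otherwise. For every $m$ there is $c_m>0$ such that, if $n\le\frac12K^{1-1/(m+1)}$, every estimator of $h^\star(x_1)-h^\star(x_0)$ has worst-case mean squared error at least $c_m$.

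With an affine link and the same restrictions, the truncated Wald ratio based on $\mathbf 1\{Z\le K/2\}$ has mean squared error $O(1/n)$ for every $K$.

## 6 Conclusion

In binary IV regression, consistency is possible with polynomially fewer observations than instrument levels exactly when the link is algebraic. Logit and probit allow a smaller saving, and convex polynomial losses achieve it up to a constant in the exponent.

The results assume a known link, a compact structural class and a discrete instrument with known law. We have not determined the sharp constants in Theorem 5.2, or the value of $m^\star$ when $Q_\star$ has extra zeros in $\Omega$. Algorithm 1 uses a net, and we make no claim about its running time.

## A Proofs

### A.1 The algorithm

**Proof of Proposition 3.2.** Given $q$, the observations in a group are independent. Each term of $s(g)v(X_m)$ uses each observation at most once, so its conditional mean is $c_{ab}r_q^aq[g]^bq[v]$. ∎

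**Lemma A.1.** Let $K\ge2$, $1\le m\le n\le K$ and $M\le\mu/2$. The joint law of the groups in Step 1 is within total variation distance $4/\mu+M^2/K$ of $\Lambda_m^{\otimes M}$.

*Proof.* Let $U$ count the levels observed at least $m$ times. Then
$$\mathbb EU\ge K\binom nmK^{-m}(1-1/K)^n\ge\mu.$$
Multinomial counts are negatively associated [19], so $\operatorname{Var}U\le\mathbb EU$. Chebyshev's inequality gives $\mathbb P(U<M)\le4/\mu$.

Given $U\ge M$, symmetry makes the chosen levels a uniform sample without replacement. This is within $M^2/K$ of sampling with replacement. Given the chosen levels, the groups are independent with laws $q_z^{\otimes m}$. ∎

**Proof of Theorem 4.1.** Since $L\le4A^2$, Lemma A.1 lets us assume that the groups are independent with law $\Lambda_m$, at the cost of the last term.

For losses in $[-AB_\ell,AB_\ell]$, exponential weights has regret at most $\log|\mathcal N|/\alpha+\alpha MA^2B_\ell^2/2$ [20, Theorem 2.2]. Comparing with a net point within $\omega$ of $h^\star$ gives
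$$\sum_ts_t\,(\hat h_t-h^\star)(X_{t,m})\le AB_\ell\sqrt{2M\log|\mathcal N|}+MB_\ell\omega.$$
For $u,v\in[-A,A]$, calibration gives
$$\partial_2\ell(F(v),u)(u-v)\ge(u-v)^2-\delta|u-v|\ge\tfrac12(u-v)^2-\tfrac12\delta^2.$$
By Proposition 3.2, the $t$-th summand therefore has mean at least $(L(\hat h_t)-\delta^2)/2$ given the earlier groups. Take expectations and use the convexity of $L$. ∎

### A.2 Proof of Theorem 4.2

*Lower bound.* Let $n\le K$, and let $E$ be the event that no level is observed more than $m$ times. Fix an estimator and $\Lambda\in\Lambda_m(\Theta)$. For $\theta=(\pi,h)$ with $\Lambda_m(\theta)=\Lambda$, put $h^\star=h$ and draw $q_1,\dots,q_K$ independently from $\pi$. This defines a prior on model (1).

Given $E$, the law of the sample depends on $\theta$ only through $\Lambda$. Hence $\bar g=\mathbb E[\hat h\mid E]\in\mathcal H$ is the same for all these $\theta$. At least $K-n$ levels are unobserved, and given the sample their $q_z$ still have law $\pi$. By Jensen's inequality, the Bayes risk is at least
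$$(1-n/K)\,\mathbb EL_\theta(\hat h)\ge(1-n/K)\,\mathbb P(E)\,L_\theta(\bar g).$$
Maximizing over $\theta$ and then over $\Lambda$ gives
$$\mathcal E(n,K)\ge(1-n/K)\,\mathbb P(E)\,\rho_m. \tag{4}$$
A union bound gives $\mathbb P(E^c)\le n^{m+1}/K^m$. This proves part 1 and the lower bound in part 3.

*Upper bound.* Discard observations so that $n\le K$. Then $\mu\to\infty$. Extract $M=\lfloor\min(\mu/2,K^{1/4})\rfloor$ groups. By Lemma A.1 we may treat them as independent with law $\Lambda_m$. Let $\hat\Lambda$ be their empirical law.

Metrize weak convergence by $D(\Lambda,\Lambda')=\sum_{j\ge1}2^{-j}|\Lambda f_j-\Lambda'f_j|$, where $(f_j)$ is dense in the unit ball of continuous functions. Then $\mathbb ED(\hat\Lambda,\Lambda_m)\le M^{-1/2}$. So the true population belongs to
$$\hat\Theta=\{\theta:D(\Lambda_m(\theta),\hat\Lambda)\le M^{-1/4}\}$$
with probability at least $1-M^{-1/4}$.

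Let $\hat h$ minimize $\max_{\theta\in\hat\Theta}L_\theta(g)$ over a fixed $\omega$-net, with an empty maximum read as zero. On the event above, $L(\hat h)\le\rho_m(M^{-1/4})+4A\omega$, where
$$\rho_m(b)=\sup_\Lambda\min_{g\in\mathcal H}\max_{\theta:\,D(\Lambda_m(\theta),\Lambda)\le b}L_\theta(g).$$

It remains to show $\limsup_{b\to0}\rho_m(b)\le\rho_m$. Take $b_j\to0$ and nearly maximizing $\Lambda^j$ with nonempty constraint sets. By compactness, along a subsequence $\Lambda^j\to\Lambda\in\Lambda_m(\Theta)$. Let $g$ attain the minimum for $\Lambda$ in the definition of $\rho_m$, and let $\theta_j$ maximize $L_\theta(g)$ over the $j$-th constraint set. Every limit point $\theta$ of $(\theta_j)$ has $\Lambda_m(\theta)=\Lambda$, so $\limsup L_{\theta_j}(g)\le\rho_m$. Letting $\omega\to0$ finishes the proof. ∎

### A.3 Algebraic and transcendental links

We first construct populations that groups cannot distinguish. Choose $h_{0,0}\in\mathcal H$ whose values $(u_0,u_1)$ at $(x_0,x_1)$ are distinct and form an interior point of the set in Assumption 2.1. For small $(a,b)$, there is $h_{a,b}\in\mathcal H$ with values $u_i+a+bu_i$.

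Put $p(u)=(u-u_0)/(u_1-u_0)$. Fix $\bar u$ strictly between $u_0$ and $u_1$, and let $\bar p=p(\bar u)$ and $\bar r=F(\bar u)$. Define a law $q(r,u)$ on $\{x_0,x_1\}\times\{0,1\}$ by
$$\mathbb P(X=x_1)=p(u),\qquad\mathbb P(Y=1)=r,\qquad\mathbb P(X=x_1,Y=1)=\bar pr+\bar rp(u)-\bar p\bar r.$$
Its four probabilities are affine in $(r,u)$ and positive near $(\bar r,\bar u)$. Also $q(r,u)[h_{a,b}]=u+a+bu$.

Let $\nu$ be uniform on a sufficiently short interval $I$ around $\bar u$. For a polynomial $Q$, put
$$|Q|_I=\int|Q(F(u),u)|\,d\nu,\qquad\lambda_{a,b}(Q)=\int\big[Q(F(u+a+bu),u)-Q(F(u),u)\big]\,d\nu.$$

**Lemma A.2.** Suppose $(a,b)$ is small and $|\lambda_{a,b}(Q)|\le\frac12|Q|_I$ for all $Q$ of degree at most $m$. Then there are two populations with structural functions $h_{0,0}$ and $h_{a,b}$, treatment probabilities in $p(I)$, and the same $\Lambda_m$. Moreover,
$$\rho_m\ge\tfrac18\int(a+bu)^2\,d\nu.$$

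*Proof.* The Hahn–Banach theorem in $L^1(\nu)$ gives $\xi$ with $|\xi|\le\frac12$ and $\lambda_{a,b}(Q)=\int Q(F(u),u)\xi\,d\nu$ for these $Q$. Taking $Q=1$ shows that $(1+\xi)\nu$ is a probability measure.

Let $\pi_0$ be the law of $q(F(u),u)$ under $(1+\xi)\nu$, and let $\pi_1$ be the law of $q(F(u+a+bu),u)$ under $\nu$. Then $\theta_0=(\pi_0,h_{0,0})$ and $\theta_1=(\pi_1,h_{a,b})$ are populations. Each probability under $q(r,u)^{\otimes m}$ is a polynomial of degree at most $m$ in $(r,u)$, so $\Lambda_m(\theta_0)=\Lambda_m(\theta_1)$.

For any $g$, the value $\tilde g(u)=q(r,u)[g]$ does not depend on $r$. Hence
$$L_{\theta_0}(g)+L_{\theta_1}(g)\ge\tfrac12\int\big[(\tilde g-u)^2+(\tilde g-u-a-bu)^2\big]d\nu\ge\tfrac14\int(a+bu)^2d\nu.\qquad∎$$

**Proof of Theorem 5.1.**

*Step 1: $\rho_m>0$ for every finite $m\le d$.* If $m<d$, analytic continuation shows that $|\cdot|_I$ is a norm on polynomials of degree at most $m$. On this finite-dimensional space, $\lambda_{0,b}\to0$ as $b\to0$. So Lemma A.2 applies to $(0,b)$ for every sufficiently small $b\ne0$.

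Now let $m=d<\infty$. The polynomial $Q_\star$ is irreducible, because if a product vanishes on the analytic arc $\Gamma$, so does one factor. By Bézout's theorem, the kernel of $|\cdot|_I$ in degree at most $d$ is $\mathbb RQ_\star$. Both partial derivatives of $Q_\star$ are nonzero and have degree less than $d$, so neither vanishes identically on $\Gamma$.

Choose $\bar u$ and $I$ so that $\partial_1Q_\star(F(u),u)\ne0$ on $I$. Then $\partial_a\lambda_{a,b}(Q_\star)\ne0$ at the origin. The implicit function theorem gives $a(b)\to0$ with $\lambda_{a(b),b}(Q_\star)=0$. These functionals descend to the quotient by $\mathbb RQ_\star$, where $|\cdot|_I$ is a norm, and tend to zero there. Lemma A.2 again applies.

*Step 2: $m^\star<\infty$ if $d<\infty$.* Let $(\pi,h)$ and $(\pi',h')$ have the same $\Lambda_m$. Write $r=r_q$, $u=q[h]$ and $u'=q[h']$. It suffices to prove $u=u'$ $\pi$-almost surely. Then $g=h'$ has zero error in every population with this $\Lambda_m$.

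Let $G=F^{-1}$ and factor $Q_\star(r,v)=(v-G(r))W(r,v)$, with $W$ analytic near $\Omega$. The function $w(r)=W(r,G(r))=\partial_2Q_\star(r,G(r))$ is not identically zero. Since $W$ is Lipschitz, there is $c_1>0$ such that, on $\Omega$,
$$Q_\star(r,v)=0,\ v\ne G(r)\quad\Longrightarrow\quad|v-G(r)|\ge c_1|w(r)|. \tag{5}$$

There is a polynomial $\gamma$ with $|\gamma-G|\le c_1|w|/4$ on $F([-A,A])$. To see this, let $\Pi$ be the monic polynomial whose zeros are those of $w$ in this interval, with multiplicity. Hermite interpolation gives $G=\gamma_0+\Pi G_1$ with $\gamma_0$ a polynomial and $G_1$ continuous. Now approximate $G_1$ uniformly by a polynomial and use $|\Pi|\le C|w|$.

Take $m\ge\max(2d,1+\deg\gamma)$. Then $\int Q_\star(r,u')^2d\pi=\int Q_\star(r,u')^2d\pi'=0$. By (5), $\pi$-almost surely either $u=u'$ or $|\gamma(r)-u|\le|u-u'|/4$. Thus
$$T=(u-u')\left(\gamma(r)-\frac{u+u'}2\right)$$
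is at least $(u-u')^2/4$ under $\pi$. By symmetry it is at most $-(u-u')^2/4$ under $\pi'$. Its degree is at most $m$, so its two integrals agree. This forces $u=u'$ almost surely.

*Step 3: no extra zeros.* In this case $Q_\star$ has a constant sign on each of the two components of $\Omega\setminus\Gamma$. The signs are opposite because $w\not\equiv0$. The polynomial $(u'-u)Q_\star(r,u')$ has degree $d+1$ and vanishes under $\pi'$. Under $\pi$ it has a fixed strict sign whenever $u'\ne u$. Hence $\rho_{d+1}=0$. For a polynomial link, $Q_\star=r-F(u)$ has no extra zeros.

*Step 4: thresholds.* Sufficiency follows from Theorem 4.2(2), together with $\rho_m\to0$ in the transcendental case.

If $F$ is transcendental and $n_K\le K^{1-c}$ along a subsequence, Theorem 4.2(1) with $m$ large and Step 1 rule out consistency.

If $F$ is algebraic and $n_K\le tK^{1-1/m^\star}$ along a subsequence, monotonicity in $n$ lets us take $n_K=\lfloor tK^{1-1/m^\star}\rfloor$. By the Poisson limit in the birthday problem [21], the probability that no level occurs $m^\star$ or more times tends to $\exp(-t^{m^\star}/m^\star!)>0$. Apply (4) with $m=m^\star-1$. ∎

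**Proof of Proposition 5.3.** Apply Step 1 and Lemma A.2 to two intervals, with $p(I_1)\subset[\frac15,\frac25]$ and $p(I_2)\subset[\frac35,\frac45]$, using the same small $(0,b)$. Under each of $h_{0,0}$ and $h_{0,b}$, draw the $q_z$ independently from the first interval's population for $z\le K/2$, and from the second's otherwise.

The two laws of the sample agree on the event $E$ of Appendix A.2, which has probability at least $3/4$. The two effects differ by $b(u_1-u_0)$. One of the two Bayes risks is therefore at least $\frac3{16}b^2(u_1-u_0)^2$. ∎

### A.4 Logit and probit: the lower bound

We work with an entire function $f$. For probit let $f=F$ and $\kappa=2$. For logit let $f(u)=e^u=F(u)/(1-F(u))$ and $\kappa=1$. In both cases $|f(u)|\le\exp(C+C|u|^\kappa)$. Write $\|P\|$ for the largest modulus of a coefficient of a polynomial $P$.

**Lemma A.3.** For a fixed interval $I$, $m\ge2$, and $P$ of degree at most $m$ in each variable,
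$$\max_{u\in I}|P(f(u),u)|\ge e^{-Cm^2\log m}\|P\|.$$

*Proof.* Let $\|P\|=1$ and $g(u)=P(f(u),u)$. Some value $w_0$ is taken by $f$ at $m+1$ distinct points $v_j$ of modulus at most $Cm^{1/\kappa}$. For logit take $w_0=1$ and $v_j=2\pi ij$. For probit take $w_0=1/2$, since the $j$-th zero of the error function has modulus $O(\sqrt j)$ [22, §7.13].

The ratio $f''/f'$ equals $1$ or $-u$. So $f$ is univalent on the disc of radius $c/m$ about each $v_j$, and these points are $c/m$-separated. Also $|f'(v_j)|\ge e^{-Cm}$. Apply Koebe's quarter theorem on the discs of radius $c/(3m)$. Every $w$ with $|w-w_0|\le e^{-Cm}$ then has $m+1$ preimages of modulus at most $Cm^{1/\kappa}$ that are $c/(3m)$-separated.

Lagrange interpolation of $P(w,\cdot)$ at these preimages, followed by Cauchy's estimates, gives
$$1=\|P\|\le e^{Cm^2}\max_{|u|\le Cm^{1/\kappa}}|g(u)|.$$

Let $\chi(t)$ be the logarithm of the maximum of $|g|$ on the Bernstein ellipse of $I$ with parameter $e^t$. By Hadamard's three circles theorem, $\chi$ is convex on $[0,\infty)$. For a suitable $t=\kappa^{-1}\log m+O(1)$, we have just shown $\chi(t)\ge-Cm^2$. The growth of $f$ gives $\chi(t+1)\le Cm^2$. Therefore
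$$\chi(0)\ge(1+t)\chi(t)-t\chi(t+1)\ge-Cm^2\log m.\qquad∎$$

**Proof of the lower bound in Theorem 5.2(1).** Let $Q$ have degree at most $m$ and $\|Q\|=1$. Apply Lemma A.3 to $P=Q$ for probit. For logit apply it to $P(w,u)=(1+w)^mQ(w/(1+w),u)$. This substitution changes coefficient norms and values over $I$ by factors of at most $e^{Cm}$.

In both cases $\max_I|Q(F(u),u)|\ge e^{-Cm^2\log m}$. This function is $e^{Cm}$-Lipschitz on $I$, so $|Q|_I\ge e^{-Cm^2\log m}$ with a larger $C$. On the other hand, $|\lambda_{0,b}(Q)|\le e^{Cm}|b|$. Lemma A.2 thus applies with $a=0$ and $b=e^{-C'm^2\log m}$. ∎

### A.5 Logit and probit: calibrated losses

We use the following case of the Ohsawa–Takegoshi extension theorem, in the form given in [23].

**Extension theorem.** Let $\mathbb D$ be a disc, let $f,g$ be holomorphic on $\mathbb D$, and let $\psi$ be subharmonic on $\mathbb C$. If the right side below is finite, there is a holomorphic $H$ on $\mathbb C\times\mathbb D$ with $H(f(u),u)=g(u)$ and
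$$\int_{\mathbb C\times\mathbb D}\frac{|H(w,u)|^2e^{-2\psi(w)}}{(1+|w-f(u)|^2)^2}\le C\int_{\mathbb D}|g|^2e^{-2\psi\circ f},$$
where $C$ is an absolute constant.

The next lemma approximates a function along the graph of $f$, with an error controlled by an auxiliary function $S$. We will apply it with $S$ vanishing to order about $k^2$ at the origin.

**Lemma A.4.** Fix $C_0\ge1$. Let $k\ge1$ and $1\le R\le e^{C_0k}$. Let $f,S$ be entire, with $|f|\le e^{C_0k}$ on $|u|\le4R$. Let $\psi:\mathbb C\to\mathbb R$ be subharmonic and $e^{C_0k}$-Lipschitz, with $\psi(w)\le C_0k\log|w|+O(1)$ as $w\to\infty$. Suppose
$$\begin{aligned}\log|S(u)|&\le\psi(f(u))+C_0k&&\text{for }|u|\le4R,\\ \log|S(u)|&\ge\psi(f(u))-C_0k&&\text{for }|u|=R.\end{aligned} \tag{6}$$
For entire $\phi$, put $\|\phi\|_*=\max_{|u|\le2R}|\phi(u)|e^{-\psi(f(u))}$. Then there is a polynomial $P$ of degree at most $Ck$ such that
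$$\begin{aligned}|P(w,u)|&\le e^{Ck}\|\phi\|_*(1+|w|)^2e^{\psi(w)}&&\text{for }w\in\mathbb C,\ |u|\le2R,\\ |\phi(u)-P(f(u),u)|&\le e^{Ck}\|\phi\|_*|S(u)|&&\text{for }|u|\le R/2.\end{aligned} \tag{7}$$
Here $C$ depends only on $C_0$.

*Proof. Reduction modulo $S$.* Define the entire function
$$g(u)=\frac1{2\pi i}\oint_{|v|=R}\frac{\phi(v)}{S(v)}\,\frac{S(v)-S(u)}{v-u}\,dv.$$
Off the circle, $g=\phi\mathbf 1_{\{|u|<R\}}-SU$, where $U$ is the Cauchy integral of $\phi/S$. The second line of (6) gives
$$|U(u)|\le Ce^{C_0k}\|\phi\|_*\left(1+\log^+\frac R{\big||u|-R\big|}\right).$$
Hence $|\phi-g|\le e^{Ck}\|\phi\|_*|S|$ on $|u|\le R/2$. The logarithm is square integrable, so the first line of (6) gives
$$\int_{|u|<4R}|g|^2e^{-2\psi\circ f}\le e^{Ck}\|\phi\|_*^2.$$

*Extension.* Extend $g$ to $H$ on $\mathbb C\times\{|u|<4R\}$ by the extension theorem. The mean value inequality on polydiscs of radii $e^{-C_0k}$ and $1$ yields
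$$|H(w,u)|\le e^{Ck}\|\phi\|_*(1+|w|)^2e^{\psi(w)}\qquad\text{for }|u|\le3R.$$
By Liouville's theorem, $H$ is a polynomial in $w$ of degree at most $C_0k+2$.

Let $P_\phi$ be its Taylor polynomial in $u$ of degree $D$. On $|u|\le2R$, the truncation error is at most $2(2/3)^D$ times the last bound. So $P_\phi$ satisfies the first line of (7). Since $(1+|f|)^2\le e^{Ck}$ there, we can choose $D=O(k)$, independently of $\phi$, so that
$$\|g-P_\phi(f(\cdot),\cdot)\|_*\le\tfrac12\|\phi\|_*.$$

*Iteration.* Put $\phi_0=\phi$. Construct $g_j$ and $P_j$ from $\phi_j$ as above, and let $\phi_{j+1}=g_j-P_j(f(\cdot),\cdot)$. Then $\|\phi_j\|_*\le2^{-j}\|\phi\|_*$. The series $P=\sum_jP_j$ converges in a fixed space of polynomials of degree $O(k)$, and satisfies the first line of (7). Telescoping gives $\phi-P(f(\cdot),\cdot)=\sum_j(\phi_j-g_j)$, which proves the second line. ∎

**Lemma A.5.** For both functions $f$ of Appendix A.4 and all large $k$, there are $R\ge2A$, $\psi$ and $S$ satisfying the hypotheses of Lemma A.4, with $C_0$ independent of $k$. There is also a real polynomial $V$ of degree $O(k)$ such that:

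- $|V|\le e^\psi$ on $\mathbb C$;
- $V\ge e^{-Ck}$ and $\psi\le Ck$ on $f([-A,A])$;
- $|S|\le e^{-ck^2\log k}$ on $[-A,A]$.

*Proof. Logit.* Take $R=k$ and $V(w)=w^{8k}$. Let $\vartheta(y)=y^2$ on $[-4k,4k]$, extended by its tangent lines. Put
$$\psi(w)=8k\log|w|+\vartheta(\log|w|),\qquad S(u)=V(e^u)\,e^{(u^2+R^2)/2}(u/R)^{R^2}.$$
As a function of $\log|w|$, $\psi$ is convex and nondecreasing, with slope at most $16k$. It is constant for $|w|\le e^{-4k}$. Hence it is subharmonic and has the required Lipschitz and growth bounds. For $|u|\le4R$,
$$\log|S(u)|-\psi(e^u)=\frac{R^2-|u|^2}2+R^2\log\frac{|u|}R\le0,$$
with equality on $|u|=R$. This proves (6). The three listed properties follow from the formulas and $\vartheta\ge0$.

*Probit.* Take
$$R^2=4\pi k+3\pi/2,\qquad J=\lceil20R^2\rceil,\qquad N=\lceil R^4/2\rceil,\qquad V(w)=(w(1-w))^J.$$
Let $\vartheta(y)$ equal $y^2$ on $[-J/2,0]$ and $y^2/2$ on $[0,J/2]$, extended by its tangent lines. Put
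$$\psi(w)=\log|V(w)|+\vartheta(\log|Rw|)+\vartheta(\log|R(1-w)|),$$
$$S(u)=V(F(u))\,e^{(u^4+R^4)/8}(u/R)^N.$$
Then $\psi(w)=\psi_0(w)+\psi_0(1-w)$, where $\psi_0$ is convex and nondecreasing in $\log|w|$, has slope at most $3J/2$, and is constant for $|w|\le e^{-J/2}/R$. The conditions on $\psi$ and the three listed properties follow as before. It remains to check (6).

Write
$$x=-\tfrac12\operatorname{Re}u^2,\qquad y_1=\log|R(1-F(u))|,\qquad y_2=\log|RF(u)|.$$
Since $x^2=(|u|^4+\operatorname{Re}u^4)/8$, for $|u|\le4R$ we have
$$\log\left|e^{(u^4+R^4)/8}(u/R)^N\right|=x^2+\frac{R^4-|u|^4}8+N\log\frac{|u|}R\le x^2+\log4.$$
On $|u|=R$ the value is exactly $x^2$. So it suffices to show, away from the zeros of $V\circ F$, that
$$\begin{aligned}\vartheta(y_1)+\vartheta(y_2)&\ge x^2-CR^2&&\text{for }|u|\le4R,\\ \vartheta(y_1)+\vartheta(y_2)&\le x^2+CR^2&&\text{for }|u|=R.\end{aligned} \tag{8}$$
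As $F(-u)=1-F(u)$, we may assume $\operatorname{Re}u\ge0$.

Uniformly in this half-plane [22, §7.12],
$$1-F(u)=\frac{e^{-u^2/2}}{\sqrt{2\pi}\,u}(1+o(1))\qquad\text{as }|u|\to\infty. \tag{9}$$
Also $1-F$ has no zero there. Its real part is $1/2$ on the imaginary axis. For $\operatorname{Re}u>0$, the function
$$e^{u^2/2}(1-F(u))=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-t^2/2}}{u-it}\,dt$$
has positive real part. Consequently
$$y_1=x+\log\frac R{1+|u|}+O(1).$$
Now $|x|\le|u|^2/2$, and $t^2|\log t|$ is bounded on $(0,5]$. It follows that, for $|u|\le4R$ and large $k$,
$$y_1^2=x^2+O(R^2),\qquad|y_1|\le J/2-1.$$

If $|1-F(u)|\ge2$, then $y_1,y_2>0$ and $|y_1-y_2|\le\log2$. So $\vartheta(y_1)+\vartheta(y_2)=y_1^2+O(R^2)$, and both lines of (8) hold.

If $|1-F(u)|<2$, then $y_1\le\log2R$ and $\vartheta(y_1)=y_1^2+O(\log^2R)$. Since $\vartheta\ge0$, the first line of (8) holds. For the second it is enough that $|F(u)|\ge1/2$ when $|u|=R$, because then $\vartheta(y_2)=O(\log^2R)$.

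Suppose instead that $|u|=R$ and $|F(u)|<1/2$. By (9), $\operatorname{Re}u^2=O(\log R)$. Hence $\arg u=\pm\pi/4+o(1)$ and $\operatorname{Im}u^2=\pm R^2+o(1)$, with the same sign. Using (9) again,
$$\arg(1-F(u))=\mp(R^2/2+\pi/4)+o(1)=\pi+o(1)\pmod{2\pi}.$$
Then $\operatorname{Re}F(u)>1$, a contradiction. ∎

**Proof of the upper bounds in Theorem 5.2(1).** Take the objects of Lemma A.5. Let $\tau$ be the Taylor polynomial of $f$ at zero of degree $C_1k$, where the integer $C_1$ is chosen below. Put $\phi=(V\circ f)(\tau-f)$. Cauchy's estimates and $|V|\le e^\psi$ give
$$\|\phi\|_*\le\max_{|u|\le2R}|\tau-f|\le e^{C_0k}2^{-C_1k}.$$
Let $P$ be given by Lemma A.4, and replace its coefficients by their real parts. Define
$$\tilde Q(w,u)=V(w)(\tau(u)-w)-P(w,u).$$

On $f([-A,A])\times[-A,A]$, the first line of (7) and Cauchy's estimate give $|\partial_2P|\le e^{Ck}2^{-C_1k}$, with $C$ independent of $C_1$. For large $C_1$ we also have $\tau'\ge\frac12\min_{[-A,A]}f'$ there. Since $V\ge e^{-Ck}$, we can fix $C_1$ so that $\partial_2\tilde Q\ge e^{-Ck}$ on this rectangle.

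On the graph, $\tilde Q(f(u),u)=\phi(u)-P(f(u),u)$. By the second line of (7), its modulus is at most $e^{-ck^2\log k}$ for $u\in[-A,A]$.

For probit let $Q=e^{C_2k}\tilde Q$. For logit let
$$Q(r,u)=e^{C_2k}(1-r)^{\deg\tilde Q}\,\tilde Q\big(r/(1-r),u\big).$$
For a suitable $C_2$, the polynomial $Q$ has degree $O(k)$ and satisfies
$$\partial_2Q\ge1\ \text{on }\Omega,\qquad|Q|\le e^{Ck}\ \text{on }\Omega,\qquad|Q|\le e^{-ck^2\log k}\ \text{on }\Gamma.$$
The coefficients of a polynomial of degree $O(k)$ are at most $e^{Ck}$ times its supremum on a fixed rectangle. So $\ell(r,u)=\int_0^uQ(r,v)\,dv$ is $e^{-ck^2\log k}$-calibrated, with $B_\ell\le e^{Ck}$. Take $k=\lfloor m/C\rfloor$ and apply (3). ∎

### A.6 Proof of Theorem 5.2(2)

All asymptotics here are as $\epsilon\to0$, uniformly over the admissible $K$. Write $\sigma=\sigma(\epsilon)$. If $m\sim a/\sigma$ for a constant $a>0$, then
$$m^2\log m\sim\tfrac12a^2\log(1/\epsilon).$$
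Since $\log K\ge\log(1/\epsilon)$, we also have $m\log m=o(\log K)$ and $K^\sigma\to\infty$.

For the lower bound, take $m=\lfloor a/\sigma\rfloor$ with $a$ small. Part 1 gives $\rho_m>4\epsilon$. By Theorem 4.2(1),
$$n^\star>\tfrac12K^{1-1/(m+1)}\ge K^{1-C\sigma}.$$

For the upper bound, take $m=\lceil a/\sigma\rceil$ with $a$ large, so that the loss from part 1 has $\delta^2\le\epsilon/2$. Its coefficient bound is $B_\ell\le K^{o(1)}$. Set
$$n=\lceil K^{1-1/(2m)}\rceil,\qquad M=\lfloor K^{1/4}\rfloor,\qquad\omega=M^{-1/(p+2)}.$$
Then $\mu\ge K^{1/2}m^{-m}/4\ge2M$. Theorem 4.1 gives
$$\mathbb EL(\hat h)\le\epsilon/2+K^{-1/(4p+8)+o(1)}\le\epsilon.$$
Finally, $n\le K^{1-c\sigma}$. ∎

## B Comparison with other methods

**SAGD-IV.** The risk bound of [1] can tend to zero only if $\|\hat r-r\|_{L^2(Z)}$ does. Draw the $q_z$ independently from a population in which $r_q$ is not constant. The unobserved levels alone give
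$$\mathbb E\|\hat r-r\|_{L^2(Z)}^2\ge(1-n/K)\operatorname{Var}_\pi(r_q)$$
for every estimator $\hat r$. So that bound cannot give uniform consistency when $n=o(K)$, whichever preliminary estimators are used. Theorem 5.2 gives polynomially small error at some sample sizes in that range.

**Moment and jackknife methods.** For an affine link, $\ell=\frac12(u-F^{-1}(r))^2$ is $0$-calibrated of degree two. The gradient in Proposition 3.2 is then the cross product that underlies jackknife IV [5, 6]. Theorem 5.1 shows that pairs identify $\mathcal P[h^\star]$ in every population for no other analytic link. For logit and probit, no fixed group size does.
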